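# Causal Effects without Designated Proxy Variables: A Complete Criterion under a Continuous Confounder of Unknown Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy variables can remove unmeasured confounding once it is known which of them are valid. Xie et al. (2024) gave sufficient conditions for making this choice from data in linear models with a known number of confounders. We ask when the causal effect can be learned if the mechanisms are nonparametric, the confounder is continuous, and the graph, the proxies and the dimension of the confounder are all unknown. We answer this question exactly for models that depend much more smoothly on the confounder than on the observed variables. The effect of the treatments on the outcome is identifiable if and only if the graph passes two simple tests, apart from the trivial case in which no treatment affects the outcome. When it passes, the joint law of the confounder and the observed variables is identified up to relabeling the confounder. Four scalar variables can then handle a confounder of any dimension, even when no valid pair of negative controls exists. We prove that the required non-degeneracy conditions hold almost surely for randomly perturbed mechanisms, and we obtain a consistent procedure.

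## 1 Introduction

Unmeasured confounding is a main obstacle to learning causal effects from observational data. Proximal causal learning addresses it with two proxies of the confounder, a negative control exposure (NCE) and a negative control outcome (NCO) (Kuroki & Pearl, 2014; Miao et al., 2018). A related approach uses three conditionally independent proxies and aims at the whole latent law (Kruskal, 1977; Hu & Schennach, 2008; Deaner, 2023; Guo et al., 2026). Hu & Shum (2012) adapt it to Markov chains. In all of this work the analyst supplies the conditional independences.

When several treatments share a confounder, one may hope that they can serve as proxies for each other (Wang & Blei, 2019). This fails without further restrictions (D'Amour, 2019). It succeeds, for example, if the confounder model is identified and roughly half of the treatments have no effect (Miao et al., 2023). For a confounder with finitely many values, there are results for known graphs (Stanghellini & Vantaggi, 2013; Allman et al., 2015; Gordon et al., 2023) and for unknown sparse graphs (Anandkumar et al., 2012; Mazaheri et al., 2023). For continuous latent variables in nonlinear models, Agrawal et al. (2023) let the number of observed variables grow, and Li et al. (2026) learn latent structure from Hessian ranks.

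Kummerfeld et al. (2022) and Xie et al. (2024) select valid proxies from data. Their conditions are sufficient ones, their models are linear, and the number of confounders is an input. We study the question behind their work: *in which graphs do the observed variables determine the causal effect, with no designated proxies and no parametric form?* To our knowledge, no necessary and sufficient condition was available for a continuous confounder, even with the graph known. Our contributions are as follows.

1. We show that each missing edge yields operators that compare any two models of the same data, and we determine how these operators constrain each other.
2. We give a necessary and sufficient graphical criterion for identifying the effect (Theorem 1). The same criterion decides whether the confounder itself can be recovered. It does not involve the dimension of the confounder.
3. We prove that our assumptions hold almost surely under Gaussian perturbations of any smooth model (Theorem 2), and we deduce a consistent procedure (Theorem 3).

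## 2 Preliminaries

### 2.1 Notations

Let $\mathcal G$ be a directed acyclic graph (DAG) on $[n]=\{1,\dots,n\}$. The **family** of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. We write $i\perp j\mid S$ for d-separation in $\mathcal G$. Two DAGs are **Markov equivalent** if they have the same d-separations.

Put $\mathcal U=[0,1]^q$ and $\mathcal A=C^r(\mathcal U)$, with $q,r$ positive integers. An integral with no indicated variable is taken over the latent cube. A conditional density $p(x_S\mid\cdot)$ is regarded as a function on that cube.

### 2.2 Proximal Causal Learning

Following Miao et al. (2018), $Z$ and $W$ are a valid NCE and NCO for $X\to Y$ if

$$Z\perp\!\!\!\perp Y\mid (U,X)\qquad\text{and}\qquad W\perp\!\!\!\perp (X,Z)\mid U .$$

The usual nonparametric theory adds two conditions. *Completeness* says that no nonzero function of $U$ is invisible to a proxy. The existence of a *bridge function* says that a given function $m(U)$ equals $\mathbb E[h(W)\mid U]$ for some $h$. Assumptions 3 and 4 below are versions of these conditions.

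### 2.3 Model Definition

We observe treatments $X_1,\dots,X_{n-1}$ and an outcome $Y=X_n$, each in $[0,1]$. They are related by a DAG $\mathcal G$ in which $Y$ has no children. As in Xie et al. (2024), an unmeasured confounder $U$ affects all of them. We take $U$ uniform on $\mathcal U$; any positive $C^r$ density reduces to this case by a change of variables. The model is

$$p(x\mid u)=\prod_{v=1}^n\theta_v(x_{\mathrm{fa}(v)},u),\qquad \theta_v>0,\qquad \int\theta_v\,dx_v=1. \tag{1}$$

The causal effect of the treatments on the outcome is

$$\tau(y\mid x)=p\big(y\mid do(x_1,\dots,x_{n-1})\big)=\int\theta_n(x_{\mathrm{pa}(n)},y,u)\,du. \tag{2}$$

Fix an integer $\kappa\ge1$. It is the only structural constant shared by the models under comparison. Each model has its own $\mathcal G$, $q$ and $r$.

**Assumption 1 (Smooth confounding).** $r\ge\kappa q$, and each $\theta_v$ is a continuous map from $[0,1]^{\mathrm{fa}(v)}$ to $\mathcal A$.

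At resolution $\epsilon$, such a confounder behaves like a variable with $O(\epsilon^{-1/\kappa})$ categories. The later assumptions require the observed variables to be richer than this. Together they are a continuous form of the familiar requirement that a proxy have more categories than the confounder.

**Goal:** Decide from the observed density $p(x)$ alone whether $\tau$ is identifiable, and recover it when it is.

## 3 Selecting Proxy Variables with Nonparametric Rank Constraints

A confounder with finitely many values bounds the rank of probability tables. This fact underlies the tests of Anandkumar et al. (2012) and Mazaheri et al. (2023). We use an approximate version. All proofs are in Appendix B.

**Definition 1 (Rank constraint).** The triple $(i,j\mid S)$ is *rank deficient* if, for each $x_S$, the integral operator on $L^2[0,1]$ with kernel $p(x_i,x_j,x_S)$ has singular values $\sigma_N=O(N^{-\kappa})$.

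**Lemma 1.** Under Assumption 1, $i\perp j\mid S$ implies that $(i,j\mid S)$ is rank deficient.

**Assumption 2 (Rank-faithfulness).** If $(i,j\mid S)$ is rank deficient, then $i\perp j\mid S$.

Under Assumptions 1 and 2, the observed law determines the Markov equivalence class of $\mathcal G$. In particular, the graph makes $Z,W$ valid for $X\to Y$ exactly when $(Z,Y\mid X)$, $(W,X\mid\emptyset)$ and $(W,Z\mid\emptyset)$ are rank deficient. This selects proxies. It does not tell us which effects can be learned.

## 4 Identifiability of Causal Effects

### 4.1 Comparing Two Models of the Same Data

**Assumption 3 (Approximate bridges).** There is a constant $C$ with the following property. Whenever $i\perp j\mid S$ for some $j$, for all $x_S$, all $m\in\mathcal A$ and all $M\ge1$ there is $h\in L^1[0,1]$ with

$$\|h\|_1\le CM\|m\|_{\mathcal A},\qquad \big\|\mathbb E[h(X_i)\mid x_S,U=\cdot\,]-m\big\|_\infty\le CM^{-5}\|m\|_{\mathcal A}.$$

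This is a source condition, of the kind used for inverse problems (e.g., Bennett et al., 2023). Exact bridges need not exist.

For the last assumption, fix $x_j$ in every mechanism that involves it. This gives the **slice**

$$\Theta_j(x_j)=\big(\theta_y(x_j,\cdot)\big)_{y:\,j\in\mathrm{fa}(y)}.$$

The slice lies in the affine space $E_j$ of tuples $(f_y)$ in which $f_y:[0,1]^{\mathrm{fa}(y)\setminus j}\to\mathcal A$ is continuous and $\int f_y\,dx_y=1$ for $y\ne j$. We give $E_j$ the supremum norm.

**Assumption 4 (Polynomial completeness).** For each $j$, a continuous polynomial $E_j\to\mathbb R$ that vanishes at $\Theta_j(x_j)$ for all $x_j$ is identically zero.

For polynomials of degree one, this is a completeness condition. We call a model **admissible** if it satisfies Assumptions 1–3, and **regular** if it also satisfies Assumption 4. The true model will be regular. Its competitors need only be admissible.

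***A Motivating Example.*** Suppose for a moment that $U$ is finite. A missing edge lets us write a probability table as $A^\top B$, where the rows of $A$ and $B$ are indexed by $U$. Another model of the same data has factors $\Gamma A$ and $\Gamma^{-\top}B$ for an invertible matrix $\Gamma$. Each missing edge has its own $\Gamma$, which may vary with the conditioning variables. The confounder is recovered if these matrices force each other to describe one fixed relabeling. We now carry out this comparison for continuous $U$.

Let $\mathcal M$ be regular and let $\mathcal M'$ be admissible with the same observed law. Primes refer to $\mathcal M'$. By Section 3, $p'(x\mid u')$ also factorizes along $\mathcal G$. Number the vertices in a topological order of $\mathcal G$, with $Y$ last. Put $I_t=[t-1]\setminus\mathrm{pa}(t)$, and call $t$ **active** if $I_t\neq\emptyset$. Write

$$a_t=p(x_{[t-1]}\mid\cdot),\qquad b_t=p(x_t\mid x_{\mathrm{pa}(t)},\cdot)=\theta_t,$$

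and define $a'_t,b'_t$ from $p'$ in the same way.

**Lemma 2 (Transfer).** Let $t$ be active and fix $x_{\mathrm{pa}(t)}$. For each $m\in\mathcal A$ there are unique $\Gamma_t(m),\Lambda_t(m)\in C(\mathcal U')$ such that

$$\int\Gamma_t(m)\,b'_t=\int m\,b_t\ \ \text{for all }x_t,\qquad \int a'_t\,\Lambda_t(m)=\int a_t\,m\ \ \text{for all }x_{I_t}. \tag{3}$$

The maps $\Gamma_t,\Lambda_t:\mathcal A\to C(\mathcal U')$ are linear, and they are uniformly bounded and strongly continuous in $x_{\mathrm{pa}(t)}$. Moreover,

$$\Gamma_t(a_t)=a'_t,\qquad \Lambda_t(b_t)=b'_t,\qquad \int\Gamma_t(m)=\int m,\qquad \Lambda_t(1)=1. \tag{4}$$

Let $t^+$ be the first vertex $s>t$ with $[t]\not\subseteq\mathrm{pa}(s)$, if there is one. It is active.

**Lemma 3 (Linking rules).** Let $t$ be active and $s=t^+$. The following rules hold for all $x$ and all $m\in\mathcal A$, and at least one of them applies.

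- **R1.** If some $v<t$ has $\mathrm{fa}(v)\not\subseteq\mathrm{fa}(t)$ and $\mathrm{fa}(v)\not\subseteq\mathrm{fa}(s)$, then $\Gamma_s(m\,b_t)=\Gamma_t(m)\,b'_t$.
- **R2.** If $\mathrm{fa}(t)\not\subseteq\mathrm{fa}(s)$, then $\Gamma_s(a_t\,m)=a'_t\,\Lambda_t(m)$.

When both rules apply, they force $\Lambda_t$ to be multiplicative, and hence a change of the latent variable. The next lemma says when this happens.

**Lemma 4.** Suppose that there are three vertices none of whose families contains another. Then both rules apply to $(t,t^+)$ for some active $t$.

### 4.2 A Complete Graphical Criterion

**Definition 2 (Stacked DAG).** A DAG is *stacked* if its vertices split into nonempty sets $D$ and $T$ such that every vertex of $D$ is a parent of every vertex of $T$.

**Definition 3 (Three-family criterion).** $\mathcal G$ satisfies the *three-family criterion* if

- **C1.** there are three vertices none of whose families contains another, and
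- **C2.** no DAG Markov equivalent to $\mathcal G$ is stacked.

**Theorem 1 (Identifiability).** Let $\mathcal M$ be regular, and suppose that $Y$ has at least one parent in $\mathcal G$. The following are equivalent.

1. $\mathcal G$ satisfies the three-family criterion.
2. Every admissible model with the same observed law has $q'=q$ and $p'(x\mid u)=p(x\mid\phi(u))$, for a measure-preserving homeomorphism $\phi$ of $\mathcal U$.
3. Every admissible model with the same observed law has $\tau'=\tau$.

If the criterion fails, a model with $\tau'\ne\tau$ can be chosen with the same $\mathcal G$, $q$ and $r$.

If $Y$ has no parent, Section 3 detects this and $\tau(y\mid x)=p(y)$.

**Remark 1.** Statement 2 makes the confounder as good as observed. For each DAG in the equivalence class, it determines every interventional distribution through the truncated factorization. The total effect of a single treatment is therefore subject only to the Markov equivalence that would remain if $U$ were measured.

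**Example 1 (No valid proxies).** Consider $Z\to X\leftarrow W$ and $X\to Y$, with all four variables confounded. There is no NCO, because both candidates are parents of $X$. No three variables are mutually independent given $U$, with or without the fourth. Yet the families $\{Z\}$, $\{W\}$ and $\{X,Y\}$ satisfy C1. The graph is alone in its equivalence class and is not stacked. So the effect is identified for every $q$.

**Example 2 (Multiple causes).** Suppose that there are at least three treatments, with no edges among them, and that at least one affects $Y$. Then C1 holds. C2 holds exactly when some treatment is not a parent of $Y$. One null treatment, of unknown identity, is thus necessary and sufficient.

**Example 3 (Sparse graphs).** Every DAG of maximum degree less than $n/2-1$ satisfies the criterion. Indeed, a stacked DAG has a vertex of degree at least $n/2$. If C1 fails, Dilworth's theorem covers the graph by two cliques.

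**Example 4 (Failure of C1).** The classical proximal graph $Z\to X\to Y\leftarrow W$ has two chains of families, $\{Z\}\subset\{Z,X\}$ and $\{W\}\subset\{W,X,Y\}$. The joint effect of $(X,W)$ is not identified. This does not conflict with proximal identification of the effect of $X$ alone.

## 5 Identifiability with Generic Mechanisms

### 5.1 The Assumptions Hold Almost Surely

Fix an integer $k\ge1$, which sets the smoothness in the observed variables. For $l\ge1$ and $\omega\in\mathbb Z^q$, put

$$\varphi_0=1,\qquad \varphi_l(x)=\frac{\sqrt2\cos(\pi lx)}{(\pi l)^{k+1}},\qquad e_\omega(u)=\frac{\cos(\pi\omega\cdot u)+\sin(\pi\omega\cdot u)}{(1+|\omega|)^{r+q+1}}.$$

Take any positive $C^\infty$ mechanisms $\theta^0_v$, any $\delta>0$, and independent standard normal variables $\xi_{v,l,\omega}$. Define

$$\theta_v=\theta_v^0+\delta\sum_{l\in\mathbb N_0^{\mathrm{fa}(v)},\ l_v\ge1}\ \sum_{\omega}\xi_{v,l,\omega}\,e_\omega(u)\prod_{y\in\mathrm{fa}(v)}\varphi_{l_y}(x_y). \tag{5}$$

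Each $\theta_v$ integrates to one in $x_v$. All are positive with positive probability, and this probability tends to one as $\delta\to0$. We condition on positivity.

**Theorem 2 (Genericity).** Let $\kappa\ge2(n+6)(k+3)$. For every $\mathcal G$, every $q$ and every $r\ge\kappa q$, the model (5) is almost surely regular.

In particular, regular models are uniformly dense among models with continuous mechanisms, for every graph and every dimension.

### 5.2 Algorithm

---
**Proxy-Posterior algorithm**

1. Give positive prior weight to each pair $(\mathcal G,q)$. Given the pair, draw the mechanisms from (5) with $r=\kappa q$.
2. Let $\Psi$ record the Markov equivalence class. Let it also record $\tau$ if the criterion holds or $Y$ has no parent, and NA otherwise.
3. Given an i.i.d. sample, output the posterior distribution of $\Psi$.
---

**Theorem 3 (Correctness).** Let $\kappa$ be as in Theorem 2. For prior-almost every model, the output almost surely converges weakly to the point mass at the true $\Psi$, with $\tau$ measured in the supremum norm.

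By Theorem 1, the answer NA occurs only when the effect is not identifiable among admissible models.

## 6 Conclusion

We determined when several treatments and an outcome can remove their shared continuous confounder without outside knowledge. For regular models, this is possible exactly when three families are pairwise non-nested and no equivalent graph is stacked. In that case the data determine the dimension of the confounder, its joint law with the observed variables up to relabeling, and the causal effect.

## A Discussion and Further Work

The gap in smoothness is a real restriction. Models that are analytic in every variable, including linear Gaussian ones, have rapidly decaying singular values whether or not an edge is present. Our theorem therefore complements the linear theory and does not contain it. We have not optimized $\kappa$ or the exponent in Assumption 3.

When the criterion fails, particular effects may still be identifiable, and we do not classify them. Theorem 3 gives consistency only. Convergence rates and efficient computation remain open.

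## B Proofs

Constants $C,c>0$ may change between lines. They may depend on the models, but not on the points, test functions or scale parameters. We use the following standard facts.

**(F1)** $\mathcal A$ is a separable Banach algebra that contains the inverses of its nowhere vanishing elements. Polynomials are dense in it, as are trigonometric polynomials of period 2. If $\|m\|_{\mathcal A}\le1$, there is a trigonometric polynomial $m_K$ of period 2 and degree at most $K$ in each coordinate with $\|m-m_K\|_\infty\le CK^{-r}$ on $\mathcal U$ and $\|m_K\|_{C^r(\mathbb R^q)}\le C$. This is Jackson's theorem for the de la Vallée Poussin means of a periodic extension.

**(F2)** If $r\ge q$, then $\|m\|_\infty\le C\|m\|_2^{1/2}\|m\|_{\mathcal A}^{1/2}$. Indeed, Taylor expansion on a subcube of side $\rho$ gives $\|m\|_\infty\le C(\rho^{-q/2}\|m\|_2+\rho^r\|m\|_{\mathcal A})$. Take $\rho^q=\|m\|_2/\|m\|_{\mathcal A}$.

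**(F3)** Let $A$ be the smallest ancestral set containing $\{i,j\}\cup S$. Its moral graph joins two vertices when they lie in the family of a common vertex of $A$. Then $i\perp j\mid S$ if and only if $S$ separates $i$ from $j$ in this graph (Lauritzen et al., 1990).

**(F4)** A finite poset without three pairwise incomparable elements can be partitioned into two chains (Dilworth, 1950). We order the vertices by inclusion of families. Within a chain, each vertex is a parent of all later ones.

**(F5)** DAGs are Markov equivalent exactly when they share their skeleton and unshielded colliders (Verma & Pearl, 1990). Hence C2 fails if $[d]$ is a clique and $d$ is a parent of all later vertices. Reversing the edges into $d$ then gives an equivalent DAG that is stacked with $D=\{d\}$.

By positivity and compactness, all marginals $p(x_S\mid\cdot)$ and their inverses are bounded in $\mathcal A$. So Assumption 3 may equally be read with $\int h(x_i)\,p(x_i,x_S\mid\cdot)\,dx_i$ in place of the conditional expectation.

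**Lemma 5.** Under Assumptions 1 and 4, for all $i\notin S$ and all $x_S$, the functions $p(x_i,x_S\mid\cdot)$, $x_i\in[0,1]$, span a dense subspace of $\mathcal A$. In particular, so does $\theta_v$ as $x_v$ varies.

*Proof.* Let $\ell\in\mathcal A^*$ annihilate these functions. The value $\ell(p(x_i,x_S\mid\cdot))$ is a continuous polynomial in $\Theta_i(x_i)$, so this polynomial vanishes on $E_i$. Evaluate it at $f_i\equiv m$ and $f_y\equiv1$ for $y\neq i$. This gives $\ell(mR)=0$ for all $m\in\mathcal A$, with one fixed positive $R\in\mathcal A$. Hence $\ell=0$. ∎

### B.1 Proof of Lemma 1

We have $p(x_i,x_j,x_S)=\int p(x_i\mid x_S,u)\,p(x_j,x_S\mid u)\,du$. Project the first factor, in $L^2(\mathcal U)$, onto the trigonometric polynomials of degree at most $K$. The new kernel has rank at most $(2K+1)^q$. By (F1), it differs from the old one by $O(K^{-r})$ uniformly. Thus $\sigma_N=O(N^{-r/q})=O(N^{-\kappa})$. ∎

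### B.2 Proof of Lemma 2

Put $P=\mathrm{pa}(t)$ and choose $i\in I_t$. Then $i\perp t\mid P$ in both models, so Assumption 3 applies to $i$ and to $t$, given $P$, in both.

*Uniqueness.* A continuous function orthogonal to all $b'_t$ is orthogonal to $\mathcal A'$ by Assumption 3. It is therefore zero.

*Existence.* Let $\|m\|_{\mathcal A}\le1$. For $N\ge0$ and $M=2^N$, choose $h_N$ with $\|h_N\|_1\le CM$ such that

$$m_N=\int h_N(x_i)\,p(x_i,x_P\mid\cdot)\,dx_i$$

is within $CM^{-5}$ of $m$ in the supremum norm. Define $m'_N$ from $p'$ with the same $h_N$. Since the observed laws agree,

$$\int m'_N\,b'_t=\int m_N\,b_t\qquad\text{for all }x_t. \tag{6}$$

The difference $d=m'_{N+1}-m'_N$ therefore satisfies $\|d\|_{\mathcal A'}\le CM$ and $|\int d\,b'_t|\le CM^{-5}$.

Apply Assumption 3 in $\mathcal M'$ to the function $d$. It gives $g$ with $\|g\|_1\le CM^2$ and $\|d-\int g\,b'_t\,dx_t\|_\infty\le CM^{-4}$. Hence

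$$\int d^2\le CM^2\cdot M^{-5}+CM^{-4}\cdot M\le CM^{-3}.$$

By (F2), $\|d\|_\infty\le CM^{-3/4}M^{1/2}=CM^{-1/4}$. So $m'_N$ converges uniformly. By (6), its limit $\Gamma_t(m)$ satisfies (3), and $\|\Gamma_t(m)\|_\infty\le C$. Linearity follows from uniqueness.

*Continuity.* Uniformly in $x_P$, the function $\Gamma_t(m)$ lies within $C2^{-N/4}$ of a function of $\mathcal A'$-norm at most $C2^N$. As $x_P$ varies, these functions thus form a relatively compact subset of $C(\mathcal U')$. Along a convergent sequence of values of $x_P$, every limit point solves (3) at the limiting value. Uniqueness gives continuity.

For $\Lambda_t$, exchange the roles of $i$ and $t$. The approximants $\int h_N b_t\,dx_t$ and $\int h_N b'_t\,dx_t$ satisfy the analogue of (6) against $a_t$ and $a'_t$ for all $x_{I_t}$. For the estimates and for uniqueness, integrate out $x_{I_t\setminus i}$.

Finally, $\int a'_tb'_t=\int a_tb_t$, so uniqueness gives the first two identities in (4). Integrating the first equation of (3), and the identity $\Lambda_t(b_t)=b'_t$, over $x_t$ gives the other two. ∎

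### B.3 Proof of Lemma 3

Some $j\le t$ is not in $\mathrm{fa}(s)$. If $j\in\mathrm{fa}(t)$, then R2 applies. Otherwise R1 applies with $v=j$.

Let $B=\{t+1,\dots,s-1\}$, which may be empty. Every vertex of $B$ has all of $[t]$ among its parents. Integrating $\Gamma_s(a_s)=a'_s$ over $x_B$ gives

$$a'_tb'_t=\int\Gamma_s\Big(a_tb_t\prod_{y\in B}\theta_y\Big)\,dx_B. \tag{7}$$

Here $\Gamma_s$ may itself depend on $x_B$.

We prove the two rules together.

- For R1, put $(f,g)=(a_t,b_t)$, $K=I_t$ and $L=\{t\}$, with $v$ as in the rule.
- For R2, put $(f,g)=(b_t,a_t)$, $K=\{t\}$, $L=I_t$ and $v=t$.

Apart from $x_{\mathrm{pa}(t)}$, the function $f$ depends only on $x_K$ and $g$ only on $x_L$. The mechanism $\theta_v$ is a factor of $f$. Its family contains a vertex $i\in K$ and a vertex $j\notin\mathrm{fa}(s)$, and $j\in K\cup\mathrm{pa}(t)$.

**Claim.** For each $m\in\mathcal A$, the function $R=\Gamma_s(mg)/g'$ does not depend on $(x_L,x_B)$.

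Fix $u'$ and $x_{\mathrm{pa}(t)}$. Take values $z,\bar z$ of $x_K$ that differ in coordinate $i$, and distinct values $w,\bar w$ of $x_L$. Let $F(z,w)$ be the right side of (7) at $u'$. The left side is $f'(z)g'(w)$, so

$$F(z,w)\,F(\bar z,\bar w)=F(z,\bar w)\,F(\bar z,w). \tag{8}$$

Now let $x_j$ vary. If $j\in\mathrm{pa}(t)$, it varies in all four terms. If $j\in K$, it varies only as a coordinate of $z$, and the two terms with $\bar z$ are constants. The operator $\Gamma_s$ is bounded and does not depend on $x_j$. So (8) is one fixed continuous polynomial equation satisfied by every slice $\Theta_j(x_j)$. By Assumption 4, it holds on all of $E_j$.

Return $x_j$ to its original value and alter the slice as follows.

- Change component $v$ so that $f(z)$ becomes $m$.
- For $y\in B$, change component $y$ into a continuous density $\rho_y(x_y)$ at $(z,w)$ and into a continuous density $\bar\rho_y(x_y)$ at $(z,\bar w)$. These densities are arbitrary and do not depend on $u$.
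- If $j\in\mathrm{pa}(t)$, leave all values at $\bar z$ unchanged.

Continuous cutoffs achieve this, because the families of all altered mechanisms contain $i$, and those of the vertices in $B$ contain $L$. If $v\ne j$, the normalization of component $v$ can be restored at values of $x_v$ that do not occur in (8).

After cancelling $f'(\bar z)$, equation (8) becomes

$$\int R(w,x_B)\prod_{y\in B}\rho_y(x_y)\,dx_B=\int R(\bar w,x_B)\prod_{y\in B}\bar\rho_y(x_y)\,dx_B .$$

Let the densities tend to point masses. By the continuity in Lemma 2, $R(w,x_B)=R(\bar w,\bar x_B)$ for all $x_B,\bar x_B$ and all $w\neq\bar w$. This proves the claim.

By (4), $\int Rg'=\int\Gamma_s(mg)=\int mg$ for every $x_L$. Since $R$ does not depend on $x_L$, this is the defining equation (3). Hence $R=\Gamma_t(m)$ for R1, and $R=\Lambda_t(m)$ for R2. ∎

### B.4 Proof of Lemma 4

Among triples $v<t<s$ with pairwise incomparable families, choose one with $s$ minimal and then $t$ maximal. Since $\mathrm{fa}(v)\not\subseteq\mathrm{fa}(t)$, the vertex $t$ is active. Since $\mathrm{fa}(t)\not\subseteq\mathrm{fa}(s)$, the vertex $y=t^+$ exists and $y\le s$. It suffices to show that $y=s$.

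Suppose that $y<s$. By the minimality of $s$ and (F4), the set $[s-1]$ splits into two chains. The vertices $v$ and $t$ lie in different chains. Some $j\le t$ is not a parent of $y$, so $j$ and $y$ also lie in different chains.

Write $\{v,t\}=\{z,z'\}$, with $z$ in the chain of $y$ and $z'$ in the chain of $j$. Put $j^*=\max(j,z')$. Then

$$\mathrm{fa}(j^*)\supseteq\{j\}\cup\mathrm{fa}(z'),\qquad \mathrm{fa}(y)\supseteq\mathrm{fa}(z).$$

So $\mathrm{fa}(j^*)$ lies in neither $\mathrm{fa}(y)$ nor $\mathrm{fa}(s)$, and $\mathrm{fa}(y)$ does not lie in $\mathrm{fa}(s)$. A later family never lies in an earlier one. Hence $j^*<y<s$ is an incomparable triple with $y>t$, contradicting the choice of $t$. ∎

### B.5 Proof of Theorem 1

**Statement 1 implies statement 2.**

*Step 1: matched vertices.* Fix $x$, an active $t$ and a map $\phi:\mathcal U'\to\mathcal U$. The following are equivalent:

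- (a) $\Lambda_t(m)=m\circ\phi$ for all $m$;
- (b) $\Gamma_t(m)=\lambda\cdot(m\circ\phi)$ for all $m$, for some positive function $\lambda$.

Under (a), for all $x_t$,

$$\int a'_t\,(m\circ\phi)\,b'_t=\int a'_t\,\Lambda_t(mb_t)=\int a_tm\,b_t .$$

By (3), $\Gamma_t(a_tm)=a'_t\,(m\circ\phi)$, which gives (b). Conversely, (b) and (4) give this same formula for all $x_{I_t}$. So $m\circ\phi$ is continuous and $\int a'_t\,(m\circ\phi)=\int a_tm$, which gives (a).

When (a) and (b) hold, we say that $t$ is *matched by $\phi$ at $x$*. Applying (a) to the coordinate functions shows that $\phi$ is unique and continuous, and depends on $x$ only through $x_{\mathrm{pa}(t)}$.

*Step 2: one vertex is matched.* By C1 and Lemma 4, both rules apply to some pair $(t,s)$. They give

$$\Gamma_t(a_tm)\,b'_t=\Gamma_s(a_tb_tm)=a'_t\,\Lambda_t(b_tm).$$

Integrating the outer terms over $x_t$ gives $\Gamma_t(a_tm)=a'_t\Lambda_t(m)$. Substituting this back gives $\Lambda_t(b_tm)=\Lambda_t(b_t)\Lambda_t(m)$ for all $x_t$. By Lemma 5, $\Lambda_t$ is multiplicative.

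For each $u'$, the map $m\mapsto\Lambda_t(m)(u')$ is thus a continuous unital homomorphism $\mathcal A\to\mathbb R$. Let $\phi(u')\in\mathbb R^q$ be its value on the coordinate functions. If $\phi(u')\notin\mathcal U$, then the invertible element $|u-\phi(u')|^2$ maps to zero, which is impossible. The homomorphism agrees with evaluation at $\phi(u')$ on polynomials, and hence on $\mathcal A$. So $t$ is matched at every $x$.

*Step 3: all active vertices are matched by one map.* Let $t$ be active and $s=t^+$. By Lemma 3, either $\Gamma_s(m)=b'_t\,\Gamma_t(m/b_t)$ or $\Gamma_s(m)=a'_t\,\Lambda_t(m/a_t)$. In both cases, $s$ is matched by $\phi$ at $x$ if and only if $t$ is. The second case uses $\Lambda_t(1)=1$.

Since $\mathcal G$ is not stacked, $t^+$ exists for every $t<n$. Iterating $t\mapsto t^+$ leads from any active vertex to $n$. So at each $x$, all active vertices are matched by a common map $\phi_x$.

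The map $\phi_x$ can depend on $x_d$ only if $d$ is a parent of every active vertex. Such a $d$ precedes all active vertices, so $[d]$ is a clique. It is also a parent of every later vertex, active or not. By (F5), this contradicts C2. Hence $\phi_x=\phi$ does not depend on $x$.

*Step 4: the map is a relabeling.* The functions $b'_n=b_n\circ\phi$ separate the points of $\mathcal U'$ by Assumption 3. So $\phi$ is injective.

By (4), $\int\lambda\cdot(m\circ\phi)=\int m$ with $\lambda=\Gamma_n(1)$. Thus $\phi$ carries $\lambda\,du'$ to Lebesgue measure. Its image is compact and dense, so $\phi$ is a homeomorphism, and $q'=q$ by invariance of dimension. Also $\lambda\,du'$ is the image of Lebesgue measure under $\phi^{-1}$, so $\lambda$ does not depend on $x$. Finally,

$$p'(x\mid\cdot)=a'_nb'_n=\lambda\cdot p(x\mid\phi(\cdot)).$$

Integrating over $x$ gives $\lambda=1$.

**Statement 2 implies statement 3.** In both models $Y$ has no children, so $\tau=\int p(y\mid x_{[n-1]},\cdot)$. A measure-preserving relabeling leaves this integral unchanged.

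**Statement 3 implies statement 1.** Suppose that the criterion fails. We construct $\mathcal M'$ with the same $\mathcal G,q,r$ and observed law, and with $\tau'\neq\tau$. Assumption 2 is then automatic.

For Assumption 3 we use one observation. Suppose that $p'(x_i,x_S\mid\cdot)$ is the image of $p(x_i,x_S\mid\cdot)$ under a linear map that does not depend on $x_i$. If this map and its inverse are bounded on both $\mathcal A$ and $C(\mathcal U)$, uniformly in $x_S$, then the bridge property passes to $p'$.

*Case 1: C2 fails.* We change how the confounder is coupled across the two layers, in the spirit of D'Amour (2019). Let $\mathcal H$ be an equivalent stacked DAG with parts $D,T$. If $i\perp j\mid S$, then the edges from $D$ to $T$ force

$$\{i,j\}\cup S\subseteq D,\qquad\text{or}\qquad i,j\in T\ \text{ and }\ D\subseteq S. \tag{9}$$

We may assume that $n\in T$. If all treatments are parents of $n$, take $\mathcal H=\mathcal G$ and $T=\{n\}$. Otherwise $n\perp j\mid[n]\setminus\{n,j\}$ for some $j$, and (9) gives $n\in T$.

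For each $x_D$, let $Q$ replace $u_1$ by its conditional distribution function, given $u_2,\dots,u_q$, under the measure $p(x_D\mid u)\,du$. Let $\sigma$ be the reflection $u_1\mapsto1-u_1$, and put $\psi=Q^{-1}\circ\sigma\circ Q$. This is a $C^r$ involution that preserves $p(x_D\mid u)\,du$. It depends continuously on $x_D$ in the $C^r$ norm. Define

$$p'(x\mid u)=p(x_D\mid u)\;p\big(x_T\mid x_D,\psi(u)\big).$$

This density factorizes along $\mathcal H$, and hence along $\mathcal G$. It satisfies Assumption 1 and has the same observed law. In the first case of (9), $p'(x_i\mid x_S,\cdot)$ is unchanged. In the second, it is composed with $\psi$. So Assumption 3 holds.

The new effect is $\tau'=\int\theta_n\circ\psi$. If $\tau'=\tau$, Lemma 5 shows that $\psi$ preserves Lebesgue measure for every $x_D$. Since $\psi$ reverses $u_1$ and fixes the other coordinates, this forces $\psi=\sigma$. Then every $p(x_D\mid\cdot)$ is invariant under $\sigma$, which contradicts Lemma 5.

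*Case 2: C2 holds and C1 fails.* By (F4), the vertices split into two chains. Let $v^-$ be the predecessor of $v$ in its chain. The vertex $n^-$ exists. Otherwise $[n-1]$ would be a clique, and any parent of $n$ would violate C2 by (F5).

Let $\pi_v$ be the product of the mechanisms in the chain of $v$, up to and including $v$. It depends only on $x_{\mathrm{fa}(v)}$ and $u$. Put $\pi_{v^-}=1$ if $v$ has no predecessor.

By Lemma 5, there is $x^0$ at which $\pi_0=\pi_{n^-}(x^0,\cdot)$ is not constant. It takes infinitely many values, so $1$, $\pi_0$ and $1/\pi_0$ are linearly independent. Choose a plane in $\mathcal A$ that is orthogonal in $L^2$ to $1$ and $\pi_0$, but not to $1/\pi_0$. Let $O$ rotate this plane by a small nonzero angle and fix its orthogonal complement. Define

$$\theta'_v=\frac{O\pi_v}{O\pi_{v^-}}.$$

For a small angle these functions are positive. They depend only on $x_{\mathrm{fa}(v)}$ and $u$, and satisfy Assumption 1. They integrate to one because $\int\pi_v\,dx_v=\pi_{v^-}$. If $v_1,v_2$ end the two chains, then $p'(x\mid\cdot)=(O\pi_{v_1})(O\pi_{v_2})$. Since $O$ is an isometry of $L^2$, the observed law is unchanged.

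To check Assumption 3, let $i\perp j\mid S$. Then $i$ and $j$ lie in different chains. The ancestral set in (F3) meets these chains in initial segments, ending at $w_1$ and $w_2$ respectively. We have $i\in\mathrm{fa}(w_1)$ and $j\in\mathrm{fa}(w_2)$, so (F3) gives $\mathrm{fa}(w_1)\cap\mathrm{fa}(w_2)\subseteq S$. Each variable that is integrated out therefore occurs in only one of $\pi_{w_1},\pi_{w_2}$. Hence

$$p(x_i,x_S\mid\cdot)=f(x_i,x_S)\,g(x_S),\qquad p'(x_i,x_S\mid\cdot)=(Of)(Og),$$

where $f$ and $g$ are integrals of $\pi_{w_1}$ and $\pi_{w_2}$. The map $m\mapsto(Og)\,O(m/g)$ has the required boundedness, so $\mathcal M'$ is admissible.

Finally, $O\pi_0=\pi_0$ gives

$$\tau'(y\mid x^0)=\int\frac{O(\pi_0\theta_n)}{\pi_0}=\int\theta_n\cdot\pi_0\,O^{-1}(1/\pi_0).$$

The weight $\pi_0\,O^{-1}(1/\pi_0)$ is not identically one. By Lemma 5, $\tau'(y\mid x^0)\neq\tau(y\mid x^0)$ for some $y$. ∎

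### B.6 Proof of Theorem 2

We argue under the unconditioned Gaussian law. Almost sure statements survive conditioning on positivity.

For a combination of the basis functions in (5), let $\|\cdot\|_H$ be the $\ell^2$ norm of its coefficients. If $f$ is smooth with compact support in $(0,1)$, its coefficients in the basis $(\varphi_l)$ satisfy

$$\|f\|_H^2=\Big(\int_0^1 f\Big)^2+\int_0^1\big(f^{(k+1)}\big)^2. \tag{10}$$

The components of $\xi$ along orthonormal coefficient directions are independent standard normal variables, independent of the remainder.

**Assumption 1.** The norms $\|e_\omega\|_{\mathcal A}$ are summable, and so are the Hölder-$\frac12$ norms of the $\varphi_l$. Hence each $\theta_v$ is almost surely a Hölder-$\frac12$ map into $\mathcal A$.

**Assumption 2.** We use a quantitative form of the polynomial argument for faithfulness (Meek, 1995; Boeken et al., 2024). Suppose that $i$ and $j$ are d-connected given $S$, and let $A$ be as in (F3). Take a shortest path from $i$ to $j$ that avoids $S$ in the moral graph. Assign each edge of the path to a vertex of $A$ whose family contains it. The path has no chord, so no vertex receives two edges.

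Let $\chi\ge0$ be smooth, compactly supported in $(0,\frac12)$, and equal to one on $[\frac18,\frac38]$. Let $\gamma_1,\dots,\gamma_N$ be $L^2$-normalized rescaled copies of one bump, with disjoint supports of length of order $1/N$ inside $[\frac18,\frac38]$. Put $J_N(x,x')=\sum_l\gamma_l(x)\gamma_l(x')$.

For $v\in A$, let $f_v=\prod_{y\in\mathrm{fa}(v)}\chi(x_y)$. If $v$ was assigned an edge, multiply $f_v$ by $J_N$ evaluated at its endpoints. Let $\theta^*_v$ be $f_v$ minus its reflection under $x_v\mapsto1-x_v$. It has zero integral in $x_v$, so $\theta^*=(\theta_v^*)_{v\in A}$ is a direction in (5). By (10), $\|\theta^*\|_H\le CN^{2k+3}$.

Set every coordinate of $x_S$ to $\frac14$ and define

$$\Delta_N=\det\Big(\iint\gamma_l(x_i)\,\gamma_{l'}(x_j)\,p(x_i,x_j,x_S)\,dx_i\,dx_j\Big)_{l,l'\le N}.$$

Each entry is multilinear in $(\theta_v)_{v\in A}$. Evaluate these multilinear forms at $\theta^*$. Every vertex of $A\setminus(\{i,j\}\cup S)$ has a child in $A$, whose factor $\chi$ confines it to $(0,\frac12)$. So the reflected terms contribute nothing. Integration along the path composes $J_N$ with itself, and $J_N$ is a projection kernel. The matrix is therefore $cI$, with $c>0$ independent of $N$.

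Let $\zeta$ be the standard normal component of $\xi$ along $\theta^*$. Given the remainder, $\Delta_N$ is a polynomial in $\zeta$ of degree $|A|N$. Its leading coefficient is $c^N(\delta/\|\theta^*\|_H)^{|A|N}$. With probability at least $1-2nN^{-2}$, the variable $\zeta$ is at distance at least $N^{-3}$ from every root. By Borel–Cantelli, almost surely

$$|\Delta_N|\ge c^N N^{-n(2k+6)N}\qquad\text{for all large }N.$$

Rank deficiency would give $|\Delta_N|\le\sigma_1\cdots\sigma_N\le C^NN^{-\kappa N}$. This is impossible, since $\kappa>n(2k+6)$.

**Assumption 3.** Fix $i\notin S$. Condition on the mechanisms other than $\theta_i$, and suppose that they are positive. For a signed measure $\nu$ on $\mathcal U$, write $\|\nu\|$ for its total variation, and put

$$\|\nu\|_*=\sup_{\|m\|_{\mathcal A}\le1}|\nu(m)|,\qquad T(\nu,x_S)=\sup_{x_i}\big|\nu\big(p(x_i,x_S\mid\cdot)\big)\big|.$$

Let $K$ be a large integer, $L=K^{q+1}$ and $\alpha=(q+1)(k+2)$.

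Take a smooth bump $\beta$, compactly supported in $(0,1)$, with integral zero and $\beta(\frac12)=1$. Put $\beta_l(x)=\beta(Lx-l+1)$ and $z_l=(l-\frac12)/L$ for $l\le L$. By (10), the $\beta_l$ are orthogonal, with norms $cL^{k+1/2}$. Separating the directions $\beta_l(x_i)e_\omega(u)$ in $\theta_i$ gives

$$p(z_l,x_S\mid\cdot)=cL^{-k-1/2}R_l\,g_l+r_l .$$

Here the $g_l$ are independent copies of $\sum_\omega\xi_\omega e_\omega$, independent of the remainders $r_l$. The function $R_l$ is an integral of the product of the other mechanisms. Both $R_l$ and $1/R_l$ are bounded in $\mathcal A$, uniformly in $l$, $L$ and $x_S$.

Fix $x_S$ and $\nu$ with $\|\nu\|\le1$. Given the remainders, the $L$ variables $\nu(p(z_l,x_S\mid\cdot))$ are independent and normal, with standard deviations

$$s_l=cL^{-k-1/2}\Big(\sum_\omega\nu(R_le_\omega)^2\Big)^{1/2}.$$

For $\|m\|_{\mathcal A}\le1$, approximate $m/R_l$ using (F1). The approximant has coefficients of $\ell^2$ norm at most $CK^{q+1}$ in the basis $(e_\omega)$. The Cauchy–Schwarz inequality gives

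$$\|\nu\|_*\le CK^\alpha s_l+CK^{-r}\qquad\text{for every }l.$$

A normal variable, whatever its mean, has absolute value at least half its standard deviation with probability at least $\frac12$. So, with probability at least $1-2^{-L}$,

$$\|\nu\|_*\le CK^\alpha\,T(\nu,x_S)+CK^{-r}. \tag{11}$$

Group the measures with $\|\nu\|\le1$ by rounding their Fourier coefficients of degree at most $K$ to precision $K^{-r-q}$. By (F1), one representative from each group gives a $CK^{-r}$-net for $\|\cdot\|_*$, of size $\exp(O(K^q\log K))$. Take also a grid of mesh $K^{-2r}$ for $x_S$.

Since $L=K^{q+1}$, a union bound and Borel–Cantelli show that, almost surely, (11) holds at all net and grid points for all large $K$. Moving to an arbitrary pair $(\nu,x_S)$ changes $T$ by at most $CK^{-r}$, by Hölder continuity. By homogeneity, for all $\nu$ and $x_S$,

$$\|\nu\|_*\le CK^\alpha\,T(\nu,x_S)+CK^{\alpha-r}\|\nu\|.$$

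We have $r\ge12(k+2)q\ge6\alpha$. Take $K=\lceil M^{1/\alpha}\rceil$, and enlarge $C$ to cover bounded $M$. This gives

$$\|\nu\|_*\le CM\,T(\nu,x_S)+CM^{-5}\|\nu\|\qquad(M\ge1).$$

The right side is the support function of the convex set

$$\Big\{\int h(x_i)\,p(x_i,x_S\mid\cdot)\,dx_i+e\ :\ \|h\|_1\le CM,\ \|e\|_\infty\le CM^{-5}\Big\}\subset C(\mathcal U).$$

By the Hahn–Banach theorem, the closure of this set contains the unit ball of $\mathcal A$. Doubling $C$ gives Assumption 3.

**Assumption 4.** Let $E$ be the direction space of $E_j$. By (5),

$$\Theta_j(x)=(\text{a smooth curve})+\sum_{l\ge1}\varphi_l(x)\,g_l,$$

where the $g_l$ are i.i.d. centered Gaussian elements of $E$. They have full support, by (F1) and the density of cosine polynomials.

Differentiating the series $k$ times gives the Karhunen–Loève series of a Brownian bridge if $k$ is odd, and of a Brownian motion minus its average if $k$ is even. So $\Theta_j$ is $C^k$, and $\Theta_j^{(k)}$ is distributed as an $E$-valued Brownian motion $\mathbb B$ plus a smooth curve, with $\mathbb B(1)$ distributed as $g_1$.

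Fix a rational $x_0\in[0,1)$ and let $h$ run through $2^{-N}$. Each increment $h^{-1/2}(\mathbb B(x_0+h)-\mathbb B(x_0))$ has the law of $g_1$. The event that these increments visit a given open ball infinitely often thus has positive probability. By Kolmogorov's zero–one law it has probability one. Since $E$ is separable, almost surely every point of $E$ is a cluster point, simultaneously for all rational $x_0$. Work on this event.

Suppose that a nonzero continuous polynomial $\Pi$ vanishes on the curve, and take one of least degree. It is not constant. Differentiating $\Pi(\Theta_j(x))=0$ a total of $k$ times gives

$$D\Pi(\Theta_j)\big[\Theta_j^{(k)}\big]+R=0,$$

where $R$ is a polynomial in $\Theta_j,\dots,\Theta_j^{(k-1)}$. Both $R$ and $D\Pi(\Theta_j)$ are $C^1$ in $x$. Taking increments at $x_0$ therefore gives

$$D\Pi(\Theta_j(x_0))\big[\mathbb B(x_0+h)-\mathbb B(x_0)\big]=O(h).$$

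Divide by $\sqrt h$ and pass to cluster points. We get $D\Pi(\Theta_j(x_0))=0$ at all rational $x_0$, and hence everywhere.

For each $e\in E$, the polynomial $D\Pi(\cdot)[e]$ has lower degree and vanishes on the curve. It is therefore zero. So $\Pi$ is constant, a contradiction. ∎

### B.7 Proof of Theorem 3

We follow Doob (1949). By Theorem 2 and inner regularity, the prior is carried by a countable union of compact sets of regular models.

On this union, $\Psi$ is a function of the observed density. Section 3 determines the equivalence class, and hence whether $Y$ has a parent. If it has none, $\tau(y\mid x)=p(y)$. Otherwise, by Theorem 1, the criterion holds exactly when all admissible models with that density share one value of $\tau$.

Both $\Psi$ and the observed density are continuous functions of the model. The induced map from densities to $\Psi$ is therefore continuous on the image of each compact set, and so it is Borel.

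The observed density is almost surely a Borel function of the infinite sample. Hence the same is true of $\Psi$. By martingale convergence, the posterior probability of each set in a countable base converges almost surely to the indicator that it contains the true $\Psi$. Fubini's theorem gives the statement for prior-almost every model. ∎
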